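# Testing Kronecker Product Covariance Matrices without Separability: Sharp Rates under Sub-Weibull Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a factor of a Kronecker product covariance matrix are usually derived under the separable model, in which $T$ observations of size $p\times q$ act like $Tq$ independent columns. We determine how much of this gain survives when separability is replaced by a tail condition. Suppose that all unit linear functionals of the data have $\psi_\alpha$ norm at most a sufficiently large constant, for a fixed $\alpha\in[1,2]$, and put
$$R=p/q^{2-2/\alpha}+p^{2/\alpha-1}+\log p .$$
For $T\ge R$, the minimax separation in spectral norm for testing the row covariance is of order $(R/T)^{1/2}$. Thus, for $\alpha<2$, one matrix is worth only $\min(p,q)^{2-2/\alpha}$ columns in the worst case. In normalized Frobenius norm the separation is of order $T^{-1/2}$ for every $q$ and $T\ge2$. The upper bound in spectral norm rests on a matrix concentration inequality in which the logarithm of the dimension enters additively. We also give a resampling calibration that needs no knowledge of the tails.

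## 1. Introduction

Inference on a large covariance matrix requires structure, and for matrix-variate data the usual choice is a Kronecker product. A centred $p\times q$ random matrix $Y$ has this structure if
$$\operatorname{cov}\{\operatorname{Vec}(Y)\}=\Sigma_V\otimes\Sigma_U. \tag{1}$$
Much of the theory uses the stronger *separable model*
$$Y=UXV',\qquad UU'=\Sigma_U,\quad VV'=\Sigma_V, \tag{2}$$
where $X$ has independent, identically distributed, standardized entries. Assumption (1) restricts only second moments, whereas (2) fixes the whole dependence structure.

High-dimensional estimation of the factors has been studied for Gaussian data by Zhou (2014), Franks et al. (2026) and He and Cheng (2026). Puchkin and Rakhuba (2024) assume concentration of quadratic forms instead. For testing $\Sigma_U=\Sigma_{U_0}$, Touloumis et al. (2021) require the mixed moments of $X$ to factorize up to order eight. Yu, Xie and Zhou (2021) work under (2), with $\operatorname{tr}\Sigma_V=q$, and study
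$$S=\frac1{Tq}\sum_{t=1}^TY_tY_t',\qquad \bar S=\Big(\frac{Tq}{p}\Big)^{1/2}(S-\Sigma_U).$$
For bounded factors and $p/(Tq)\to0$, they show that $\bar S$ has bounded norm, prove a central limit theorem for its linear spectral statistics, and derive tests from it.

In Section B.2 of their supplement, Yu et al. report that their statistic breaks down for multivariate $t$ data satisfying (1). They conclude that some assumption on higher-order dependence is needed. Two questions remain. Does the failure belong to their statistic or to the problem? And can light tails take the place of separability?

Our first contribution is a lower bound that answers both questions. We construct laws that satisfy (1), have uncorrelated columns and $\psi_\alpha$ tails, and carry the information of at most about $\min(p,q)^{2-2/\alpha}$ independent columns. The tail exponent therefore changes the polynomial order of the rate, although every moment is finite.

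Our second contribution is a matching upper bound. The table gives the order of $T\rho^2$, where $\rho$ is the minimax separation, for $T\ge\max(R,2)$. The first row is the known benchmark (Cai and Ma, 2013; Onatski et al., 2013; Touloumis et al., 2021). The other rows are proved here.

| Model | Spectral norm | Normalized Frobenius norm |
|---|---|---|
| (2), Gaussian, bounded factors | $p/q$ | $1/q$ |
| (1), sub-Gaussian ($\alpha=2$) | $p/q+\log(ep)$ | $1$ |
| (1), $1<\alpha<2$ | $p/\min(p,q)^{2-2/\alpha}$ | $1$ |
| (1), sub-exponential ($\alpha=1$) | $p$ | $1$ |

The closest earlier inequalities do not give the two middle rates in spectral norm. Youssef (2013) and Zhivotovskiy (2024) treat positive semidefinite summands of any rank, but here they need $T\gtrsim p$ however large $q$ is. Matrix Khintchine and Rosenthal inequalities (Rudelson, 1999; Chen et al., 2012) lose a factor $(\log p)^{1/2}$. Bandeira et al. (2023) remove that factor when the covariance of the matrix entries has small norm, which already fails for scale mixtures of Gaussians. We prove a new inequality that uses the norms of compressions to subspaces.

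Our third contribution is a resampling test. As $p\to\infty$ it controls its size under bounded fourth moments. Under a slightly stronger requirement than $T\ge R$, it attains the spectral rate without knowing $\alpha$.

Section 2 describes the testing procedure. Section 3 states the matrix inequality. Section 4 gives sizes, powers and lower bounds. Section 5 treats resampling, and Section 6 discusses extensions. All proofs are in the supplementary material.

## 2. Testing procedure

Write $[\xi]_s=(\mathbb E|\xi|^s)^{1/s}$ and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Let $\|\cdot\|$ be the spectral or Euclidean norm. We observe independent copies $Y_1,\dots,Y_T$ of $Y$.

**Condition 1.** $\mathbb EY=0$, (1) holds with $\operatorname{tr}\Sigma_V=q$, and
$$[\langle Y,H\rangle]_s\le Ks^{1/\alpha}\|H\|_F\qquad\text{for all }H\in\mathbb R^{p\times q},\ s\ge2.$$

Let $\mathcal P_\alpha(K)$ be the class of such laws, where $\alpha\in[1,2]$. Throughout,
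$$\beta=2/\alpha-1\in[0,1],\qquad R=pq^{\beta-1}+p^\beta+\log p,$$
so that $\log(ep)\le R\le3p$. Condition 1 gives $\mathbb ES=\Sigma_U$. Its case $s=4$ gives
$$\nu:=\sup_{\|u\|=1}\big[\|Y'u\|^2/q\big]_2\le16K^2. \tag{3}$$

As in Yu et al. (2021), premultiplying by $\Sigma_{U_0}^{-1/2}$ reduces the null hypothesis to $H_0:\Sigma_U=I$. Condition 1 is imposed on the transformed data. We consider the two alternatives
$$\|\Sigma_U-I\|\ge\rho\qquad\text{and}\qquad p^{-1/2}\|\Sigma_U-I\|_F\ge\rho .$$
The first distance suits low-rank perturbations. The second is the one in Theorem 3 of Yu et al. For $\delta\in(0,1)$, let $\rho_{\rm op}$ and $\rho_F$ be the respective infima of those $\rho$ for which some test has worst-case type I and type II errors over $\mathcal P_\alpha(K)$ summing to at most $\delta$.

**Algorithm 1** (Tests for $H_0:\Sigma_U=I$). The inputs are the data, a trimming level $n_0\ge0$, and constants $c_1,c_2$.

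1. For $\mathcal D\subset\{1,\dots,T\}$, let $S_{\mathcal D}=(Tq)^{-1}\sum_{t\notin\mathcal D}Y_tY_t'$. Compute
$$\mathcal T_{\rm op}=\max\Big\{\lambda_{\max}(I-S),\ \min_{|\mathcal D|\le n_0}\lambda_{\max}(S_{\mathcal D}-I)\Big\}.$$
2. Let $S_1,S_2$ be the versions of $S$ from two disjoint groups of $\lfloor T/2\rfloor$ observations. Compute $\mathcal T_F=p^{-1}\langle S_1-I,S_2-I\rangle$.
3. The spectral test rejects if $\mathcal T_{\rm op}>c_1(R/T)^{1/2}$. The Frobenius test rejects if $\mathcal T_F>c_2/T$.

The statistic $\mathcal T_F$ is a split-sample form of that of Chen et al. (2010). The minimization over $\mathcal D$ is expensive, but we can take $n_0=0$, so that $\mathcal T_{\rm op}=\|S-I\|$, whenever
$$T\ge(1+q^{-1}\log T)^{2\beta}R. \tag{4}$$
For $\alpha=2$ this is just $T\ge R$. For $q\ge\log T$ it follows from $T\ge4R$.

## 3. Spectral norm of sums of random matrices

Let $M_1,\dots,M_T$ be independent copies of a positive semidefinite $p\times p$ random matrix $M$ with mean $\Sigma$, and let $\bar M$ be their average. We return to matrix-variate data in the next section.

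**Condition 2.** We have $[u'Mu]_2\le1$ for all unit vectors $u$. There are $b\ge1$, $\gamma\in(0,1]$ and $\kappa_s\in[1,\infty]$, with $\kappa_2=1$, such that for every orthogonal projection $\Pi$ and every $s\ge2$,
$$\big[\|\Pi M\Pi\|\big]_s\le\kappa_s\{1+b(\operatorname{rank}\Pi/p)^\gamma\}.$$

**Theorem 1** (Additive logarithm). *Assume Condition 2 and put $r=b+\log p$. The following hold with $C$ depending only on $\gamma$.*

*(a) With $\ell=2\log(eT)$,*
$$\mathbb E\|\bar M-\Sigma\|\le C\{(r/T)^{1/2}+\kappa_\ell\,r/T\}.$$

*(b) If $T\ge r$, there is a random set $\mathcal D$ with $\mathbb E|\mathcal D|\le9r$ such that*
$$\mathbb E\{\lambda_{\max}(\Sigma-\bar M)\}_++\mathbb E\Big\{\lambda_{\max}\Big(T^{-1}\sum_{t\notin\mathcal D}M_t-\Sigma\Big)\Big\}_+\le C(r/T)^{1/2}.$$

Condition 2 gives $\|\mathbb EM^2\|\le2b$. The matrix Rosenthal inequality would therefore have $b\log p$ in its leading term, where Theorem 1 has $b+\log p$. Part (b) uses only second moments of $M$. Conditions on all projections go back to Srivastava and Vershynin (2013) and Youssef (2013), who allow growth linear in the rank and obtain sample sizes of order $p$.

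**Corollary 1** (Sub-Weibull quadratic forms). *Let $\beta\in(0,1]$. If $[u'Mu]_s\le s^\beta$ for all unit $u$ and all $s\ge2$, then*
$$\mathbb E\|\bar M-\Sigma\|\le C_\beta\{(p^\beta/T)^{1/2}+p^\beta/T\}.$$

At $\beta=1$ this corresponds to the isotropic case of Zhivotovskiy (2024, Theorem 1). For $\beta<1$ the required sample size is polynomially smaller than the dimension.

## 4. Sizes and powers of the testing procedure

### 4.1. The sample covariance matrix

**Lemma 1.** *Under Condition 1, $M=YY'/(C_0K^2q)$ satisfies Condition 2 for an absolute constant $C_0$, with*
$$b=p^\beta+pq^{\beta-1},\qquad \kappa_s=(1+s/q)^\beta(1+s/\sqrt p)\quad(s>2),$$
*and with $\gamma=\beta/2$ if $\beta>0$ and $\gamma=1/2$ if $\beta=0$. In particular, $r=R$.*

**Theorem 2** (Sample covariance). *Under Condition 1, for all $p,q,T$,*
$$\mathbb E\|S-\Sigma_U\|\le C_\alpha K^2\Big\{\Big(\frac RT\Big)^{1/2}+\Big(1+\frac{\log T}{q}\Big)^\beta\frac RT\Big\}.$$

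### 4.2. Sizes and powers

**Theorem 3** (Upper bounds). *There are $c_1,c_2,C$, depending only on $(\alpha,K,\delta)$, for which the following tests have size at most $\delta/2$ and power at least $1-\delta/2$, uniformly over $\mathcal P_\alpha(K)$.*

*(a) For $T\ge R$, the spectral test with $n_0=36R/\delta$, against $\|\Sigma_U-I\|\ge C(R/T)^{1/2}$. Under (4) one may take $n_0=0$.*

*(b) For $T\ge2$, the Frobenius test, against $p^{-1/2}\|\Sigma_U-I\|_F\ge CT^{-1/2}$. This part uses the tail condition only through (3).*

### 4.3. Lower bounds

**Theorem 4** (Lower bounds). *There is an absolute constant $K_0$ such that, for all $K\ge K_0$, $\alpha\in[1,2]$ and $p,q,T\ge1$,*
$$\rho_{\rm op}\ge c_\delta\min\{1,(R/T)^{1/2}\},\qquad\rho_F\ge c_\delta T^{-1/2},$$
*where $c_\delta>0$ depends only on $\delta$. Moreover, for an absolute $c>0$, every estimator $\hat\Sigma$ satisfies*
$$\sup_{\mathcal P_\alpha(K)}\Pr\big(\|\hat\Sigma-\Sigma_U\|\ge c\min\{1,(R/T)^{1/2}\}\big)\ge1/4 .$$
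*These bounds hold even if $\Sigma_V=I_q$ is known.*

The main example is simplest when $q\le p$. Let $k=\lceil q^{1-\beta}\rceil$, let $\Gamma$ have $k$ independent $N(0,\Sigma_U)$ columns, and let $O$ be an independent, uniformly distributed $q\times k$ matrix with orthonormal columns. Then
$$Y=(q/k)^{1/2}\,\Gamma O'$$
has covariance $I_q\otimes\Sigma_U$. The random frame spreads $k$ columns over $q$ uncorrelated ones, and this $k$ is large enough to keep the tails of type $\psi_\alpha$. Yet $S$ is a Wishart matrix with only $Tk$ degrees of freedom.

**Corollary 2.** *Fix $\alpha\in[1,2]$, $K\ge K_0$ and $\delta\in(0,1)$.*

*(a) We have $\rho_{\rm op}\asymp(R/T)^{1/2}$ for $T\ge R$, and $\rho_F\asymp T^{-1/2}$ for $T\ge2$.*

*(b) Under (4), the minimax risk for estimating $\Sigma_U$ in spectral norm is of order $(R/T)^{1/2}$, and $S$ attains it.*

*(c) Let $\min(p,q,T)\to\infty$ and $p/(Tq)\to0$. Then $\|\bar S\|=O_p(1)$ uniformly over $\mathcal P_\alpha(K)$ if and only if $\alpha=2$ and $q\log p=O(p)$.*

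Part (c) is stated in the asymptotic regime of Yu et al. (2021). It identifies exactly when, in these classes, their renormalization still keeps the spectrum bounded.

## 5. Resampling

The thresholds in Algorithm 1 involve $\alpha$ and $K$. The next procedure takes its critical value from the data.

**Algorithm 2** (Split-sample calibration). The inputs are the data and an integer $J\ge1$ with $2J+1\le T$.

1. Form $2J+1$ disjoint groups of size $n=\lfloor T/(2J+1)\rfloor$, with sample covariance matrices $S_0,\dots,S_{2J}$.
2. Compute $\hat c=\max_{1\le j\le J}\|S_{2j-1}-S_{2j}\|$.
3. Reject if $\|S_0-I\|>\hat c+\{\log(ep)/n\}^{1/2}$.

**Theorem 5** (Resampling). *Suppose that $Y$ is centred and satisfies (1) with $\operatorname{tr}\Sigma_V=q$. Under $H_0$, if $\nu^2<\log(ep)$, Algorithm 2 rejects with probability at most*
$$(J+1)^{-1}\{1-\nu^2/\log(ep)\}^{-1}.$$
*Under Condition 1 and (4), its type II error is at most $C_{\alpha,K,J}(R/T)^{1/2}/\|\Sigma_U-I\|$.*

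Hence the asymptotic size is at most $1/(J+1)$ when $p\to\infty$ and $\nu$ stays bounded. This covers the $t_8$ example of Yu et al.

## 6. Discussion

The results apply to each mode of a tensor observation after matricization. The upper bounds use no structure in $\Sigma_V$, and the lower bounds have $\Sigma_V=I$, which factorizes in every way.

Tails heavier than exponential cost nothing further in testing. If only the case $s=4$ of Condition 1 is assumed, with a large enough constant, the spectral separation is of order $(p/T)^{1/2}$ for $T\ge\max(p,2)$. This follows from Theorem 3(b) and from Theorem 4 with $\alpha=1$.

We have determined rates, not exact constants, and our upper-bound constants are not uniform as $\alpha\uparrow2$. The separation rates in the Schatten norms between the Frobenius and spectral norms are not determined here.

## Supplementary material

Section A proves the results of Section 3. Sections B and C prove the upper and lower bounds of Section 4, and Section D proves Theorem 5.

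We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_*$ for the nuclear norm. Constants $C$ may change between lines. We use two trace inequalities (Bhatia, 1997, Chapter IX):

- *Lieb–Thirring:* $\operatorname{tr}(A^{1/2}BA^{1/2})^m\le\operatorname{tr}(A^mB^m)$ for $A,B\succeq0$ and integers $m\ge1$.
- *Golden–Thompson:* $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

## A. Proof of results in Section 3

### A.1. Outline of the proof

We split each increment of the sum into two parts. One part is controlled by a barrier potential, at a cost of order $b$. The other lives on the directions close to the barrier. It has bounded norm and is controlled by a trace exponential, at a cost of $\log p$. A Schur complement separates the two parts, so that the costs add.

The barrier method is due to Batson et al. (2012) and was randomized by Srivastava and Vershynin (2013). Barriers of higher power come from Allen-Zhu et al. (2015) and Lee and Sun (2018). The exponential argument is that of Ahlswede and Winter (2002). Combining potentials of these two kinds is familiar in online learning (Zimmert and Seldin, 2020).

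Let $m=\lceil2/\gamma\rceil-1\ge1$ and $\tau=pb^{-(m+1)}$. For symmetric $A$, define
$$F(A)=\min_{\mu>\lambda_{\max}(A)}\Big\{\mu+\frac1{m\tau}\operatorname{tr}(\mu I-A)^{-m}\Big\}.$$
At the unique minimizer $\mu$, the matrix $G=(\mu I-A)^{-1}$ satisfies $\operatorname{tr}G^{m+1}=\tau$. We have
$$F(A)\ge\lambda_{\max}(A),\qquad F(0)=b(1+1/m)\le2b.$$
By spectral calculus, associate with $A$ the matrices
$$\Theta=G^{m+1}/\tau,\qquad W=\min(G,I),\qquad P=1\{G>1\},\qquad Q=I-P.$$
Then $\operatorname{tr}\Theta=1$, $P\preceq W\preceq I$, $W^{1/2}P=P$ and $\operatorname{tr}W^{m+1}\le\tau$.

### A.2. Two lemmas

**Lemma A1.** *Under Condition 2, if $W$ is deterministic, $0\preceq W\preceq I$ and $\operatorname{tr}W^{m+1}\le\tau$, then $[\|W^{1/2}MW^{1/2}\|]_s\le3\kappa_s$.*

*Proof.* Write $W=\int_0^1\Pi_y\,dy$ with $\Pi_y=1\{W>y\}$. The rank of $\Pi_y$ is at most $p\min\{1,(by)^{-(m+1)}\}$. Also,
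$$\|W^{1/2}MW^{1/2}\|=\|M^{1/2}WM^{1/2}\|\le\int_0^1\|\Pi_yM\Pi_y\|\,dy .$$
Since $\gamma(m+1)\ge2$, Minkowski's inequality bounds the $L^s$ norm of the right side by
$$\kappa_s\int_0^1\big(1+b\min\{1,(by)^{-2}\}\big)\,dy\le3\kappa_s.\qquad\square$$

**Lemma A2.** *Let $A,X$ be symmetric, let $\Theta,W,P,Q$ be associated with $A$, and suppose $\|W^{1/2}XW^{1/2}\|\le1/2$. There is a matrix $N=N(A,X)$ with $0\preceq N\preceq2PXWXP$ such that*
$$F(A+X-PXP-N)\le F(A)+\operatorname{tr}(\Theta QXQ)+C_m\operatorname{tr}(\Theta XWX).$$

*Proof.* Use blocks 1 and 2 for the ranges of $P$ and $Q$; either may be empty. Then $G=G_1\oplus G_2$ with $G_1\succeq I$ and $G_2\preceq I$, and $W=I\oplus G_2$. The hypothesis gives $\|G_2^{1/2}X_{21}\|\le1/2$ and $\|\Xi_2\|\le1/2$, where $\Xi_2=G_2^{1/2}X_{22}G_2^{1/2}$. Define
$$\tilde G_2=(G_2^{-1}-X_{22})^{-1}=G_2^{1/2}(I-\Xi_2)^{-1}G_2^{1/2},$$
$$L=\tilde G_2X_{21},\qquad N_1=X_{12}\tilde G_2X_{21},\qquad N=N_1\oplus0.$$
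Since $0\prec\tilde G_2\preceq2G_2\preceq2I$, we get $0\preceq N\preceq2PXWXP$ and
$$L'L\preceq2N_1\preceq4X_{12}G_2X_{21}\preceq I. \tag{5}$$

Let $\mu$ be the minimizer for $A$. Then
$$D:=\mu I-(A+X-PXP-N)=\begin{pmatrix}G_1^{-1}+N_1&-X_{12}\\-X_{21}&\tilde G_2^{-1}\end{pmatrix}.$$
By the choice of $N_1$, the Schur complement of the second block is $G_1^{-1}$. Hence $D\succ0$ and
$$D^{-1}=\Psi(G_1\oplus\tilde G_2)\Psi',\qquad\Psi=\begin{pmatrix}I&0\\L&I\end{pmatrix}.$$
Put
$$\Xi_1=\Psi'\Psi-I=\begin{pmatrix}L'L&L'\\L&0\end{pmatrix}.$$
As $\|\Xi_1\|\le2$, we have $(I+\Xi_1)^m\preceq I+m\Xi_1+C_m\Xi_1^2$. The diagonal blocks of $\Xi_1^2$ are $(L'L)^2+L'L\preceq2L'L$ and $LL'$. By Lieb–Thirring,
$$\begin{aligned}\operatorname{tr}D^{-m}&\le\operatorname{tr}\{(G_1^m\oplus\tilde G_2^m)(I+\Xi_1)^m\}\\&\le\operatorname{tr}G_1^m+\operatorname{tr}\tilde G_2^m+C_m\{\operatorname{tr}(G_1^mL'L)+\operatorname{tr}(\tilde G_2^mLL')\}\\&\le\operatorname{tr}G_1^m+\operatorname{tr}\tilde G_2^m+C_m\operatorname{tr}(G_1^{m+1}X_{12}G_2X_{21}).\end{aligned}$$
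The last step uses $\operatorname{tr}(\tilde G_2^mLL')\le2^m\operatorname{tr}(L'L)$, $G_1\succeq I$ and (5).

Next, $(I-\Xi_2)^{-m}\preceq I+m\Xi_2+C_m\Xi_2^2$. A second use of Lieb–Thirring gives
$$\operatorname{tr}\tilde G_2^m\le\operatorname{tr}G_2^m+m\operatorname{tr}(G_2^{m+1}X_{22})+C_m\operatorname{tr}(G_2^{m+1}X_{22}G_2X_{22}).$$
The two quadratic traces sum to $\operatorname{tr}(G^{m+1}XQGQX)\le\tau\operatorname{tr}(\Theta XWX)$. The lemma follows from
$$F(A+X-PXP-N)\le\mu+(m\tau)^{-1}\operatorname{tr}D^{-m}.\qquad\square$$

### A.3. Proof of Theorem 1

**Step 1: split the sum.** Fix $\sigma\in\{-1,1\}$ and $\eta\in(0,1/2]$, and let $A_0=0$. Given $A_{t-1}$, with associated matrices $\Theta_t,W_t,P_t,Q_t$, set
$$\zeta_t=\|W_t^{1/2}M_tW_t^{1/2}\|,\qquad\iota_t=1\{2\eta\zeta_t\le1\},\qquad X_t=\sigma\eta(\iota_tM_t-\Sigma).$$
Since $\|\Sigma\|\le1$, the matrix $W_t^{1/2}X_tW_t^{1/2}$ is a difference of two positive semidefinite matrices of norm at most $1/2$. So Lemma A2 applies. Define
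$$N_t=N(A_{t-1},X_t),\qquad B_t=P_tX_tP_t+N_t,\qquad A_t=A_{t-1}+X_t-B_t .$$
Then $\sum_tX_t=A_T+\sum_tB_t$.

Let $\mathbb E_{t-1}$ denote expectation given $M_1,\dots,M_{t-1}$. Lemma A1 applies conditionally to $\zeta_t$. We have $1-\iota_t\le2\eta\zeta_t$ and $M_tW_tM_t\preceq\zeta_tM_t$. By Cauchy–Schwarz, $\mathbb E_{t-1}(\zeta_tM_t)\preceq3I$. Therefore
$$\|\mathbb E_{t-1}X_t\|\le6\eta^2,\qquad\mathbb E_{t-1}(X_tW_tX_t)\preceq2\eta^2(3I+\Sigma W_t\Sigma)\preceq8\eta^2I. \tag{6}$$
Markov's inequality also gives
$$\Pr(\iota_t=0)\le(6\eta\kappa_s)^s. \tag{7}$$

**Step 2: bound the two parts.** Lemma A2 and (6) give
$$\mathbb E\lambda_{\max}(A_T)\le\mathbb EF(A_T)\le2b+CT\eta^2.$$

Because $W_t^{1/2}P_t=P_t$, both $P_tX_tP_t$ and $N_t$ have norm at most $1/2$. Hence $\|B_t\|\le1$ and
$$B_t^2\preceq2(P_tX_tP_t)^2+2N_t^2\preceq2P_tX_tW_tX_tP_t+N_t.$$
It follows that
$$e^{B_t}\preceq I+B_t+B_t^2\preceq I+P_tX_tP_t+6P_tX_tW_tX_tP_t .$$
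By (6), $\mathbb E_{t-1}e^{B_t}\preceq(1+54\eta^2)I$. Repeated use of Golden–Thompson gives $\mathbb E\operatorname{tr}\exp(\sum_tB_t)\le pe^{54T\eta^2}$. By Jensen's inequality,
$$\mathbb E\lambda_{\max}\Big(\sum_tB_t\Big)\le\log p+54T\eta^2 .$$

Thus $\mathbb E\lambda_{\max}(\sum_tX_t)\le2r+CT\eta^2$. The negative part of this eigenvalue is at most $|\sum_te_1'X_te_1|$. By (6) and orthogonality of martingale differences, its mean is at most $6T\eta^2+\eta\sqrt T\le1+7T\eta^2$. Dividing by $\eta T$, we obtain
$$\mathbb E\Big\{\lambda_{\max}\Big(\frac\sigma T\sum_t(\iota_tM_t-\Sigma)\Big)\Big\}_+\le C\Big(\frac r{\eta T}+\eta\Big). \tag{8}$$

**Step 3: choose $\eta$.** For (b), take $\eta=\frac12(r/T)^{1/2}$. For $\sigma=1$, let $\mathcal D=\{t:\iota_t=0\}$. Then (7) with $s=2$ gives $\mathbb E|\mathcal D|\le9r$, and (8) bounds the second term. For $\sigma=-1$, (8) bounds the first term, because $\bar M\succeq T^{-1}\sum_t\iota_tM_t$.

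For (a), we may assume $\kappa_\ell<\infty$. Take $\eta=\min\{(r/T)^{1/2},(6e\kappa_\ell)^{-1}\}$. By (7) with $s=\ell$,
$$\mathbb E\{(1-\iota_t)\|M_t\|\}\le[\|M\|]_2\,e^{-\ell/2}\le2b/T.$$
So the indicators in (8) can be removed at a cost of $2b/T$. Adding the bounds for the two signs proves (a). $\square$

### A.4. Proof of Corollary 1

Let $\Pi$ have rank $j\ge1$. Then $\|\Pi M\Pi\|\le2\max_uu'Mu$, where $u$ runs over a $1/4$-net of the unit sphere of its range with at most $9^j$ points. Taking moments of order $j+s$ gives $[\|\Pi M\Pi\|]_s\le18(j+s)^\beta$. Moreover,
$$j+s\le(1+s/\sqrt p)(jp)^{1/2}. \tag{9}$$
So a constant multiple of $M$ satisfies Condition 2 with $b=p^\beta$, $\gamma=\beta/2$ and $\kappa_s=1+s^\beta p^{-\beta/2}$ for $s>2$. Apply Theorem 1(a), using $r\le C_\beta p^\beta$ and $\ell^\beta\le C\sqrt T$. $\square$

## B. Proof of the upper bounds in Section 4

### B.1. Proof of Lemma 1

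The first requirement of Condition 2 follows from (3). Let $\Pi$ have rank $j\ge1$, and put $n_1=\min(j,q)$ and $n_2=\max(j,q)$. After choosing a basis and transposing if necessary, regard $\Pi Y$ as an $n_1\times n_2$ matrix $Z$.

Let $g$ be an independent standard Gaussian vector in $\mathbb R^{n_2}$. For unit $u$ and $h\ge2$, conditioning first on $Z$ and then on $g$ gives
$$[g_1]_h\,[\|Z'u\|]_h=[u'Zg]_h\le Kh^{1/\alpha}[\|g\|]_h\le Kh^{1/\alpha}(n_2+h)^{1/2}.$$
Since $[g_1]_h\ge c\sqrt h$, we get $[\|Z'u\|]_h\le CKh^{\beta/2}(n_2+h)^{1/2}$.

Take $h=2s+n_1$ and a $1/2$-net of the unit sphere in $\mathbb R^{n_1}$ with at most $5^{n_1}$ points. This gives $[\|Z\|]_{2s}\le10\sup_u[\|Z'u\|]_h$. Hence
$$\big[\|\Pi Y\|^2/q\big]_s\le CK^2\Big(1+\frac{j+s}q\Big)(n_1+s)^\beta .$$

Let $\omega(x)=x^\beta+xq^{\beta-1}$. We have $n_1+s\le(1+s/q)\min(j+s,q)$ and $(1+x/q)\min(x,q)^\beta\le\omega(x)$. The function $\omega$ is increasing, and $\omega(ax)\le a\omega(x)$ for $a\ge1$. With $y=(j/p)^{1/2}$, (9) therefore gives
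$$\big[\|\Pi Y\|^2/q\big]_s\le CK^2(1+s/q)^\beta(1+s/\sqrt p)\,\omega(py).$$
Finally, $\omega(py)\le by^\beta$ if $\beta>0$, and $\omega(py)\le1+by$ if $\beta=0$. At $s=2$ the two middle factors have product at most $9$, which we absorb in $C_0$. $\square$

### B.2. Proof of Theorem 2

Combine Lemma 1 and Theorem 1(a). We have $1+\ell/q\le3(1+q^{-1}\log T)$. Since $R\le3p$, the part of $\kappa_\ell R/T$ containing $\ell/\sqrt p$ is at most
$$(1+\ell)\,\ell\,(3R)^{1/2}/T\le C(R/T)^{1/2}.\qquad\square$$

### B.3. Proof of Theorem 3

(a) Under $H_0$, the set $\mathcal D$ of Theorem 1(b) has more than $n_0$ elements with probability at most $\delta/4$. By Lemma 1, Theorem 1(b) and Markov's inequality, the size is at most $\delta/4+C_\alpha K^2/c_1$. This is at most $\delta/2$ for large $c_1$.

Under the alternative, choose a unit $u$ with $|u'(\Sigma_U-I)u|\ge\rho$, and let $\xi_t=\|Y_t'u\|^2/q$. For either sign of $u'(\Sigma_U-I)u$, Cauchy–Schwarz gives
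$$\mathcal T_{\rm op}\ge\rho-\Big|T^{-1}\sum_t(\xi_t-\mathbb E\xi_t)\Big|-T^{-1}\Big(n_0\sum_t\xi_t^2\Big)^{1/2}.$$
The subtracted terms have total mean at most $\nu(1+\sqrt{n_0})/\sqrt T$, so Markov's inequality gives the power. When (4) holds and $n_0=0$, both claims follow from Theorem 2.

(b) Put $M_t=Y_tY_t'/q$, $n=\lfloor T/2\rfloor$, $\Delta=\Sigma_U-I$, $a=p^{-1/2}\|\Delta\|_F$ and $Z_i=S_i-\Sigma_U$. For deterministic symmetric $H$, its spectral decomposition gives $[\langle M_t,H\rangle]_2\le\nu\|H\|_*$. Also $[\|M_t-\Sigma_U\|_*]_2\le2\nu p$. By independence,
$$[\langle\Delta,Z_i\rangle]_2\le\frac{\nu pa}{\sqrt n},\qquad[\langle Z_1,Z_2\rangle]_2=\frac1n[\langle M_1-\Sigma_U,M_2-\Sigma_U\rangle]_2\le\frac{2\nu^2p}n .$$
Hence $[\mathcal T_F-a^2]_2\le2\nu a/\sqrt n+2\nu^2/n$. Chebyshev's inequality gives the size at $a=0$ and the power for $a\ge CT^{-1/2}$. $\square$

## C. Proof of the lower bounds in Section 4

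We use the standard second-moment method. If a mixture of alternatives has chi-squared divergence $\chi^2$ from a null law, the two worst-case errors of any test sum to at least $1-\frac12\sqrt{\chi^2}$. It therefore suffices to achieve $\chi^2\le\varepsilon:=(1-\delta)^2$.

In each example, $Y$ is generated from a latent variable by a mechanism that does not depend on the hypothesis. So it is enough to bound the divergence for the latent variables.

### C.1. A few columns spread by a random frame

**Step 1: construction.** Let $d=\min(p,q)$ and $k=\lceil d^{1-\beta}\rceil\le d$. For a unit vector $u$ and $\theta\in[0,1/2]$, let $\Gamma$ be $p\times k$ with independent $N(0,I+\theta uu')$ columns. Let $O$ be an independent, uniformly distributed $q\times k$ matrix with $O'O=I$. Put $\mathcal E=\{\|\Gamma\|\le c_*\sqrt p\}$ and
$$Y=a\,(q/k)^{1/2}\,1_{\mathcal E}\,\Gamma O'.$$
The constants $c_*$ and $a$ are chosen below and do not depend on $(\theta,u)$. The entries of $O$ are centred and uncorrelated, with variance $1/q$. Hence $\mathbb EY=0$, and (1) holds with
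$$\Sigma_V=I,\qquad\Sigma_U=a^2k^{-1}\mathbb E(\Gamma\Gamma'1_{\mathcal E}).$$

**Step 2: separation.** Let $h(\theta)=k^{-1}\mathbb E_\theta(\|\Gamma'u\|^21_{\mathcal E^c})$ and $\xi=\|\Gamma'u\|^2/(1+\theta)\sim\chi_k^2$. Differentiating the Gaussian density gives
$$h'(\theta)=(2k)^{-1}\mathbb E_\theta\{\xi(\xi-k)1_{\mathcal E^c}\}.$$
By Hölder's inequality, $|h(\theta)|+|h'(\theta)|\le C\{k\Pr_\theta(\mathcal E^c)\}^{1/2}$. A standard Gaussian $p\times k$ matrix has norm exceeding $2\sqrt p+x$ with probability at most $e^{-x^2/2}$. So, for $c_*\ge3$,
$$\Pr_\theta(\mathcal E^c)\le\exp\{-(c_*/\sqrt2-2)^2p/2\}.$$
Since $k\le p$, an absolute $c_*$ ensures $|h|,|h'|\le1/2$ on $[0,1/2]$.

Set $a^2=1/\{1-h(0)\}\in[1,2]$. At $\theta=0$, rotation invariance gives $\Sigma_U=I$. In general,
$$u'(\Sigma_U-I)u=a^2\{\theta-h(\theta)+h(0)\}\ge\theta/2 .$$

**Step 3: tails.** We first record that
$$[\langle O,B\rangle]_s\le C(s/q)^{1/2}\|B\|_F\qquad\text{for deterministic }B. \tag{10}$$
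Write a standard Gaussian $q\times k$ matrix as $Z=O(Z'Z)^{1/2}$, with independent factors. Then $\mathbb E(Z\mid O)=wO$, where $w$ is the mean singular value of $Z$. The mean second and fourth powers of the singular values are $q$ and $q(q+k+1)\le3q^2$. Hölder's inequality gives $w\ge(q/3)^{1/2}$, and Jensen's inequality gives (10).

Now let $\|H\|_F=1$. We have
$$\langle Y,H\rangle=a(q/k)^{1/2}1_{\mathcal E}\langle\Gamma,HO\rangle=a(q/k)^{1/2}1_{\mathcal E}\langle O,H'\Gamma\rangle .$$
Given $O$, the variable $\langle\Gamma,HO\rangle$ is Gaussian with variance at most $2$. Hence $[\langle Y,H\rangle]_s^2\le Csq/k$.

Conditioning instead on $\Gamma$ and using (10),
$$[\langle Y,H\rangle]_s^2\le\frac{Cs}k\big[1_{\mathcal E}\|H'\Gamma\|_F\big]_s^2\le\frac{Cs}k\min(p,k+s).$$
Here the bound $p$ comes from $\mathcal E$. The bound $k+s$ comes from Gaussian concentration: $\|H'\Gamma\|_F$ has mean at most $\sqrt{2k}$ and is $\sqrt2$-Lipschitz in the standardized entries of $\Gamma$.

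Combining these bounds and using $\min(d,s)\le d^{1-\beta}s^\beta\le ks^\beta$, we obtain
$$[\langle Y,H\rangle]_s^2\le Cs\{1+\min(d,s)/k\}\le Cs^{1+\beta}=Cs^{2/\alpha}.$$
So all these laws lie in $\mathcal P_\alpha(K_0)$ for an absolute $K_0$.

**Step 4: divergence.** Mix over $u$ uniform on the unit sphere, and let $v$ be an independent copy of $u$. For the $Tk$ latent columns, a Gaussian integral gives
$$1+\chi^2=\mathbb E\{1-\theta^2(u'v)^2\}^{-Tk/2}\le\mathbb E\,e^{Tk\theta^2(u'v)^2}\le(1-2Tk\theta^2/p)^{-1/2},$$
provided $2Tk\theta^2<p$. The last step holds because the even moments of $\sqrt p\,u'v$ are at most those of a standard normal variable. Taking $\theta^2=\frac\varepsilon4\min\{1,p/(Tk)\}$ gives $\chi^2\le\varepsilon$. Therefore
$$\rho_{\rm op}^2\ge\frac\varepsilon{16}\min\{1,p/(Tk)\}. \tag{11}$$

### C.2. Random row scales

Let $Y=D^{1/2}Z$, where $Z$ is a standard Gaussian $p\times q$ matrix and $D$ is an independent diagonal matrix with entries in $\{1/2,3/2\}$. Then $\Sigma_V=I$ and $\Sigma_U=\mathbb ED$. Conditioning on $D$ shows that the law lies in $\mathcal P_2(K_0)\subset\mathcal P_\alpha(K_0)$, for $K_0$ large enough.

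First let $D_{ii}=1+\xi_i/2$, with independent signs $\xi_i$. Under the null, all signs are unbiased. Under the $i$th alternative, only $\xi_i$ is biased, with mean $\theta$, so that $\|\Sigma_U-I\|=\theta/2$. The uniform mixture over $i$ has
$$\chi^2=\{(1+\theta^2)^T-1\}/p .$$
With $\theta^2=\varepsilon\min\{1,\log(1+p)/T\}$, this is at most $\{(1+p)^\varepsilon-1\}/p\le\varepsilon$. Hence
$$\rho_{\rm op}^2\ge\frac\varepsilon4\min\{1,\log(1+p)/T\}. \tag{12}$$

Next let $D=I+\xi\Lambda/2$, where $\Lambda$ is any fixed diagonal sign matrix and $\xi$ is a single sign with mean $0$ or $\theta$. Under the alternative, $p^{-1/2}\|\Sigma_U-I\|_F=\theta/2$. Also $\chi^2=(1+\theta^2)^T-1\le\varepsilon$ for $\theta^2=\log(1+\varepsilon)/T$. This proves the bound on $\rho_F$.

### C.3. Proof of Theorem 4 and Corollary 2

Since $k\le2d^{1-\beta}$, we have $p/k\ge\frac12\max(p^\beta,pq^{\beta-1})$. Thus $R\le4p/k+\log(1+p)$, and (11) and (12) give the bound on $\rho_{\rm op}$.

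For estimation, take $\delta=1/2$ and $\rho=\frac12c_{1/2}\min\{1,(R/T)^{1/2}\}$. The test that rejects when $\|\hat\Sigma-I\|\ge\rho/2$ has a worst-case error exceeding $1/4$. Either kind of error implies $\|\hat\Sigma-\Sigma_U\|\ge\rho/2$. This proves Theorem 4.

Parts (a) and (b) of Corollary 2 follow from Theorems 2–4. For (c), suppose first that $\alpha=2$ and $q\log p=O(p)$. Then $R\asymp p/q=o(T)$, and Theorem 2 gives $\mathbb E\|\bar S\|=O(1)$ uniformly.

Conversely, Theorem 4 provides laws under which, with probability bounded away from zero,
$$\|\bar S\|^2\ge c^2\min(Tq/p,\ qR/p).$$
Since $Tq/p\to\infty$, uniform boundedness forces $qR/p=O(1)$. As $qR/p\ge q^\beta+q\log p/p$ and $q\to\infty$, this requires $\beta=0$ and $q\log p=O(p)$. $\square$

## D. Proof of Theorem 5

We use the classical ghost-sample argument. Put $a_n=\{\log(ep)/n\}^{1/2}$, and let $S^*$ be a copy of $S_0$ independent of the data.

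Suppose $H_0$ holds and the test rejects. Choose a unit vector $u$, depending only on $S_0$, with $|u'(S_0-I)u|>\hat c+a_n$. Given the data, Chebyshev's inequality shows that $|u'(S^*-I)u|\le a_n$ with probability at least $1-\nu^2/\log(ep)$. On that event, $\|S_0-S^*\|>\hat c$.

The variable $\|S_0-S^*\|$ and the $J$ norms defining $\hat c$ are independent and identically distributed. Hence $\Pr(\|S_0-S^*\|>\hat c)\le1/(J+1)$, which proves the size bound.

If the test accepts, the triangle inequality gives
$$\|\Sigma_U-I\|\le\sum_{j=0}^{2J}\|S_j-\Sigma_U\|+a_n .$$
By Theorem 2, (4) and $\log(ep)\le R$, the right side has mean at most $C_{\alpha,K,J}(R/T)^{1/2}$. Markov's inequality completes the proof. $\square$
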